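# Linear prediction with measure-valued slopes and small ball probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shin and Hsing suggested describing a functional linear prediction model by a signed measure instead of a slope function. We determine how well such a measure can be learned for Gaussian predictors. Measures of bounded total variation behave like a parametric family whose dimension is a logarithmic derivative of the Laplace transform of $\sup_t|X(t)|$. Least squares attains the corresponding rate without knowledge of the covariance, and we prove minimax lower bounds both when the measure model is true and when it is only an approximation. The main tool is an inequality valid for every continuous Gaussian process: this dimension equals the localized Gaussian complexity within a factor of three. It also gives two-sided small ball estimates without regularity assumptions.

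*Keywords:* Signed measure; Unbounded linear functional; Small ball probability; Langevin coupling; Minimax rate

## 1. Introduction

The theory of predicting a number linearly from a curve has been built mostly in Hilbert space, where eigenvalues decide the attainable accuracy; see [6,14]. Yet the simplest use of a continuous curve, evaluating it at a point, falls outside $L^2$ regression.

Let $\mathcal T$ be a compact metric space, and let $\{X(t):t\in\mathcal T\}$ be a zero-mean Gaussian process with continuous paths and covariance $K_X$. Write $\|X\|=\sup_t|X(t)|$. Let $L_X^2$ be the closed span of the $X(t)$ in $L^2(\Omega)$. For elements of $L^2(\Omega)$, $|\cdot|$ denotes the norm. The *linear prediction model* (LPM) of Shin and Hsing [27] is

$$Y=\eta+\varepsilon,\qquad \eta\in L_X^2,\qquad \mathbb E(\varepsilon\mid X)=0. \tag{1.1}$$

Functional linear regression is the case $\eta=\int bX$ with $b$ square integrable. The example that motivates [27] is not of this kind. There $X$ is a Brownian motion and

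$$\eta=X(.5)+\int_0^1 f(t)X(t)\,dt. \tag{1.2}$$

A general LPM has no slope function, so it does not show which parts of the curve matter. Section 2.2 of [27] proposes a remedy and leaves it unexplored: use predictors

$$\eta_\mu=\int_{\mathcal T}X\,d\mu, \tag{1.3}$$

where $\mu$ is a signed measure. This raises two questions. Given $n$ observations from an arbitrary LPM, how closely can one match the best measure of total variation at most $r$? And if (1.3) is the true model, what is the optimal rate?

Both answers are expressed through

$$D(s)=s\,\frac{\mathbb E\big(\|X\|e^{-s\|X\|}\big)}{\mathbb E\,e^{-s\|X\|}},\qquad\text{evaluated at } s=\frac{r\sqrt n}{\sigma}, \tag{1.4}$$

where $\sigma^2=\operatorname{var}(\varepsilon)$. We call $D$ the *small ball dimension*. It plays the role of the number of parameters: fitting a measure multiplies the prediction error by $1+O(D/n)$. Small ball probabilities are known to govern nonparametric functional regression [12]. We show that they govern linear prediction too.

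Several lines of earlier work are close to ours.

- Finitely many points of impact are studied in [17]. Koltchinskii and Minsker [18] obtain upper bounds for $L^1$ penalization. For $p$ fixed regressors, Zhang [30] attains the minimax risk over an $\ell_1$ ball within a factor logarithmic in $p$.
- For general convex classes, least squares is controlled by localized Gaussian complexity [8,20]. When the class contains the truth, the minimax risk is described by entropy [23,25,29]. The two quantities can differ.
- Kuelbs and Li [19] and Li and Linde [21] link entropy to small ball probabilities, with matching orders under regularity conditions on the rate. Combined with entropy duality [1], this can produce the polynomial rates in our examples. The Brownian sheet is used in this way in [11].
- Mourtada [24] describes a different Gaussian functional, the Wills functional, by localized widths and entropy.

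To our knowledge, three results below are new. Theorem 2.1 identifies localized Gaussian complexity with $D$, at every scale and for every process. Theorem 3.1 shows that this quantity, rather than entropy, is the price of fitting a measure to a general LPM. Theorem 3.2 bounds the risk of every predictor from below using only the distribution of $\|X\|$. The proofs use no covering numbers, chaining or eigenvalue conditions.

Section 2 introduces the model and the small ball dimension. Section 3 gives the prediction rates, and Section 4 discusses them. Proofs are in Section 5.

## 2. Measure-valued slopes

### 2.1. The model

Write $\|\mu\|$ for the total variation of $\mu$, and put

$$\mathcal K=\{\eta_\mu:\|\mu\|\le1\}\subset L_X^2 .$$

This is the closed absolutely convex hull of the $X(t)$, and it is compact. Given an i.i.d. sample $(X_i,Y_i)$, $1\le i\le n$, choose measurably

$$\widehat\mu\in\operatorname*{argmin}_{\|\mu\|\le r}\sum_{i=1}^n\Big(Y_i-\int X_i\,d\mu\Big)^2,\qquad \widehat\eta=\eta_{\widehat\mu}. \tag{2.1}$$

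This is a convex problem that involves neither $K_X$ nor $\sigma$. By Carathéodory's theorem it has a solution with at most $n+1$ atoms.

The framework includes other norms. If $X$ takes values in a separable Banach space, index it by the dual unit ball with its weak\* topology. Then $\|X\|$ is the original norm, and $\mathcal K$ consists of the functionals of dual norm at most one. The $L^2$ norm gives functional linear regression. The $L^2$ norm of $X'$ gives the differential regression of [27, Example 3]. The theorems below therefore cover these sub-models as well.

### 2.2. The small ball dimension

Define

$$\varphi(\epsilon)=-\log\mathbb P(\|X\|\le\epsilon),\qquad F(s)=-\log\mathbb E\,e^{-s\|X\|}.$$

Tilt the law of $X$ by the weight $e^{-s\|X\|}$. Under the tilted law, $\|X\|$ has mean $m(s)=F'(s)$ and variance $v(s)=-F''(s)$, and $D(s)=s\,m(s)$. Since $F$ is concave and $F(0)=0$, we have $D\le F$. Splitting the expectation at $\|X\|=\epsilon$ gives

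$$\min\{\varphi(\epsilon),s\epsilon\}-\log2\le F(s)\le\varphi(\epsilon)+s\epsilon. \tag{2.2}$$

As $\varphi$ is finite, $m(s)$ decreases to zero. Hence $m(s)=\int_s^\infty v(u)\,du$.

The localized Gaussian complexity of the model is

$$M(s)=\mathbb E\max_{\|\mu\|\le s}\Big\{2\int X\,d\mu-\iint K_X\,d\mu\,d\mu\Big\}.$$

It measures how much pure noise the model can fit. It is determined by typical paths of $X$, whereas $D(s)$ is determined by exceptionally small ones.

**Theorem 2.1.** *For every zero-mean Gaussian process with continuous paths, $D$ is nondecreasing, and*

$$D(s)\le M(s)\le3D(s)\qquad\text{for all }s>0. \tag{2.3}$$

*Consequently, with $I(s)=\int_0^sM(u)\,du/u$, we have $I(s)/3\le F(s)\le I(s)$ and*

$$\varphi\Big(\frac{2M(s)}s\Big)\le I(s)+\log2,\qquad \varphi\Big(\frac{M(s)}{6s}\Big)\ge\frac{I(s)}6. \tag{2.4}$$

Since $M(s)/s$ tends continuously to zero, (2.4) covers all small radii. Up to absolute constants in the radius and the exponent, it reduces every Gaussian small ball problem to the evaluation of expected suprema.

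### 2.3. Examples

Suppose that $\varphi(\epsilon)\asymp\epsilon^{-\gamma}|\log\epsilon|^\beta$ with $\gamma>0$. Then

$$D(s)\asymp s^{\gamma/(1+\gamma)}(\log s)^{\beta/(1+\gamma)}. \tag{2.5}$$

Indeed, (2.2) shows that $F$ has this order. Monotonicity of $D$ gives $\{F(s)-F(s/A)\}/\log A\le D(s)\le F(s)$, and we take $A$ to be a large constant.

In each example below, Corollary 3.3 will show that the minimax rate is $D(\sqrt n)/n$.

**Example 1.** Let $X$ be a fractional Brownian motion, or a Riemann–Liouville process, of index $H$ on $[0,1]$. Then $\varphi(\epsilon)\asymp\epsilon^{-1/H}$ in both the supremum and $L^2$ norms [22]. Thus $D(s)\asymp s^{1/(H+1)}$ and the rate is $n^{-(2H+1)/(2H+2)}$. It is $n^{-2/3}$ for Brownian motion and $n^{-4/5}$ for integrated Brownian motion. Enlarging an $L^2$ ball of slopes to a ball of measures costs only a constant factor.

**Example 2.** For the Brownian sheet on $[0,1]^2$, $\gamma=2$, with $\beta=3$ in the supremum norm [28] and $\beta=2$ in the $L^2$ norm [22]. The rate is $n^{-2/3}\log n$ for measures and $n^{-2/3}(\log n)^{2/3}$ for regression. Here measures are strictly harder.

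**Example 3.** If $K_X(t,t')=e^{-(t-t')^2}$ on $[0,1]$, then $\varphi(\epsilon)\asymp|\log\epsilon|^2/\log|\log\epsilon|$ by [2]. Monotonicity gives $F(s)-F(1)\le D(s)\log s\le F(s^2)$. The rate is therefore $\log n/(n\log\log n)$.

## 3. The mean squared prediction rate

Throughout, $s=r\sqrt n/\sigma$ and $\omega^2=\max_tK_X(t,t)$. We use the following conditions.

(A1) $(X,Y)$ is jointly Gaussian with mean zero, and $\sigma^2>0$.

(A2) $1\le D(s)\le c_0n$ and $r\omega\le\sigma e^{c_0n}$, where $c_0=10^{-3}$.

Under (A1), model (1.1) holds and $\varepsilon$ is independent of $X$. If $L_X^2$ is infinite-dimensional, then $M(s)\to\infty$ and so $D(s)\to\infty$, while $D(s)=o(s)$. In that case (A2) holds for fixed $r,\sigma$ and all large $n$.

We begin with a general LPM. Let $(X,Y)$ be a new observation, and define

$$Q_n=\inf_{\widetilde\mu}\ \sup_{\eta\in L_X^2}\ \left\{\frac{\mathbb E(Y-\eta_{\widetilde\mu})^2}{\min_{\|\mu\|\le r}\mathbb E(Y-\eta_\mu)^2}-1\right\}.$$

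The infimum is over all estimators with $\|\widetilde\mu\|\le r$, which may use $K_X$ and $\sigma$. No restriction is placed on $\eta$.

**Theorem 3.1.** *Assume* (A1).

(a) *If* (A2) *holds, there is an absolute constant $C$ such that, for every $\eta\in L_X^2$,*

$$\mathbb E(Y-\widehat\eta)^2\le\Big(1+\frac{CD(s)}n\Big)\min_{\|\mu\|\le r}\mathbb E(Y-\eta_\mu)^2 .$$

(b) *If $\epsilon_n>0$ satisfies $\varphi(\epsilon_n)\le n/2$, then*

$$nQ_n\ge \frac{D(s)}{22}-2s\epsilon_n .$$

Now suppose that (1.3) is true. Define

$$R_n=\inf_{\widetilde\eta}\sup_{\|\mu\|\le r}\mathbb E(\widetilde\eta-\eta_\mu)^2 .$$

Here $\widetilde\eta$ may be any function of the sample and the new curve, and it may again use $K_X$ and $\sigma$.

**Theorem 3.2.** *Under* (A1), $R_n\ge (r^2/16)\sup_{u\ge s}v(u)$. *If* (A2) *also holds, then*

$$\frac{D(s)-sD'(s)}{16}\ \le\ \frac{nR_n}{\sigma^2}\ \le\ nQ_n\ \le\ CD(s). \tag{3.1}$$

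The two ends of (3.1) have the same order unless the logarithmic slope $sD'/D$ is close to one. That is the case in which $D(s)/n$ locally decays like $n^{-1/2}$, the slowest possible behavior.

**Corollary 3.3.** *Assume* (A1), *fix $r$ and $\sigma$, and let $L_X^2$ be infinite-dimensional.*

(a) *If $\varphi(\epsilon)=O(\epsilon^{-2})$, then $Q_n\asymp D(\sqrt n)/n$.*

(b) *If $\varphi(\epsilon)=O(\epsilon^{-\gamma})$ for some $\gamma>0$, then $0<\limsup_n nR_n/D(\sqrt n)<\infty$.*

(c) *Let $g$ be positive. Suppose that, for some $\delta>0$ and all large $u$, $g(u)$ is nondecreasing and $g(u)/u^{1-\delta}$ is nonincreasing. Then*

$$R_n\asymp g(\sqrt n)/n\quad\text{if and only if}\quad D(u)\asymp g(u),$$

*and in that case $Q_n\asymp R_n$.*

**Remarks.** (i) Part (a) allows arbitrarily irregular spectra. It applies to every infinite-dimensional process on an interval with $\mathbb E\{X(t)-X(t')\}^2\le C|t-t'|$, by the standard small ball bound for such processes [22].

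(ii) The distinction between $Q_n$ and $R_n$ is real. Take $X\sim N(0,\lambda I_k)$ with the Euclidean norm and $1\le s^2\lambda\ll k$. Then $D(s)\asymp M(s)\asymp s\sqrt{k\lambda}$. The zero predictor gives $nR_n/\sigma^2\le s^2\lambda\ll D(s)$, so the left side of (3.1) cannot be replaced by a multiple of $D(s)$. If $k\ll n$, Theorem 3.1 nevertheless gives $nQ_n\asymp D(s)$.

(iii) For Brownian motion, $|\eta_\mu|^2=\int_0^1\mu([t,1])^2dt$. So (2.1) also estimates the cumulative weight $t\mapsto\mu([t,1])$ at the optimal $L^2$ rate $n^{-1/3}$.

The budget $r$ can be chosen from the data, whereas the usual linear smoothers do not reach these rates.

**Proposition 3.4.** *Assume* (A1).

(a) *Fix an LPM. Compute* (2.1) *for $r=2^j$, $0\le j\le\log^2n$. Let $\check\eta$ be the fit with the least squared error on $n$ further observations. For any deterministic $r_n$ in this grid that satisfies* (A2),

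$$|\check\eta-\eta|^2=O_p\Big(\min_{\|\mu\|\le r_n}|\eta_\mu-\eta|^2+\frac{D(r_n\sqrt n/\sigma)+\log\log n}n\Big).$$

(b) *Let $\mathcal T=[0,1]$, and let $\lambda_j$ be the eigenvalues of $K_X$. Every predictor of the form $\sum_iw_i(X;X_1,\dots,X_n)Y_i$ has maximal risk at least*

$$\sum_j\frac{r^2\lambda_j\sigma^2}{\sigma^2+nr^2\lambda_j}$$

*over the models $\eta=rX(t)$, $t\in[0,1]$.*

Part (b) covers the principal component and spline predictors of [27], under any tuning that does not use the responses. For Brownian motion it gives order $n^{-1/2}$, against $n^{-2/3}$ for (2.1). This parallels the gap between linear and nonlinear smoothing in [10].

For part (a), let $X$ be a fractional Brownian motion, so that $\lambda_j\asymp j^{-2H-1}$ [5]. Suppose, as in [27], that the coefficients of $\eta$ on the standardized scores are $O(j^{-\kappa})$, with $1/2<\kappa<H+1$. Truncation at $k\asymp n^{1/(2\kappa)}$ gives a slope of $L^1$ norm $O(k^{H+1-\kappa})$. At this budget $D\asymp k$. Hence $\check\eta$ also attains the rate $n^{-(2\kappa-1)/(2\kappa)}$ of the lower bound in [27].

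## 4. Conclusions and discussion

(i) A general Gaussian LPM can be summarized by a signed measure. The relative cost of learning the best one is at most of order $D(s)/n$, and Corollary 3.3 says when this order is exact.

(ii) One formula treats measures, regression and differential regression. The sub-model enters only through the norm in (1.4).

(iii) The link works in both directions. In the range of Corollary 3.3(c), finding the minimax prediction rate is the same problem as finding the order of the small ball dimension.

(iv) Our upper bound is proved only for fully observed Gaussian curves. The lower bound on $R_n$ holds, with the same proof, for any predictor process with covariance $K_X$ and independent normal errors. There $v$ is computed from the Gaussian process with that covariance.

## 5. Proofs

Let $t_1,t_2,\dots$ be dense in $\mathcal T$, and let $\mathcal K_p$ be the absolutely convex hull of $X(t_1),\dots,X(t_p)$. Choose an orthonormal basis $U$ of its span. We identify $x\in\mathbb R^d$ with the random variable $\langle x,U\rangle$, and write $U_i$ for the value of $U$ in the $i$th observation.

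The support function $h_p(z)=\max_{x\in\mathcal K_p}\langle x,z\rangle$ satisfies

$$h_p(U)=\max_{j\le p}|X(t_j)|\uparrow\|X\|.$$

Let $D_p,v_p,M_p$ be the quantities of Section 2.2 for these $p$ variables. Bounded convergence gives $D_p\to D$ and $v_p\to v$. Measures finitely supported on the $t_j$ are weak\* dense in each total variation ball, so $M_p\uparrow M$.

We also use a scaling fact. Let $G(z)=\sup_x\{2z(x)-|x|^2\}$, where $z$ is linear and $x$ ranges over a convex set containing zero. Then

$$G(az)\le(a+a^2)G(z),\qquad a\ge0. \tag{5.1}$$

For $a\le1$ this follows from convexity and $G(0)=0$. For $a\ge1$, substitute $x=ax'$.

### 5.1. Proof of Theorem 2.1

Apply Lemma 5.1 below to $\mathsf K=s\mathcal K_p$. Since $\theta\in\mathsf K$ and $y=Z-\theta$,

$$M_p(s)\ge\mathbb E\{2\langle Z,\theta\rangle-|\theta|^2\}=\mathbb E|Z|^2-\mathbb E|y|^2=D_p(s).$$

Conversely, every $x\in\mathsf K$ satisfies

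$$2\langle Z,x\rangle-|x|^2=2\langle y,x\rangle+2\langle\theta,x\rangle-|x|^2\le2s\,h_p(y)+|\theta|^2 .$$

Hence $M_p(s)\le3D_p(s)$. Letting $p\to\infty$ proves (2.3). The lemma also gives $s^2v(s)\le D(s)$, so that $sD'(s)=D(s)-s^2v(s)\ge0$.

The bounds on $F$ follow from $F(s)=\int_0^sD(u)\,du/u$. By Markov's inequality, the event $\{\|X\|\le2m(s)\}$ has tilted probability at least $1/2$. Its original probability is therefore at least $e^{-F(s)}/2$, that is,

$$\varphi(2m(s))\le F(s)+\log2.$$

From (2.2) and $D\le F$,

$$\varphi(m(s)/2)\ge F(s)-D(s)/2\ge F(s)/2 .$$

Since $M(s)/(3s)\le m(s)\le M(s)/s$, (2.4) follows. $\square$

**Lemma 5.1.** *Let $\mathsf K\subset\mathbb R^d$ be compact, convex and symmetric, with support function $h$. Let $\nu$ have density proportional to $e^{-h(y)-|y|^2/2}$. There are random vectors $Z\sim N(0,I_d)$ and $y\sim\nu$ such that $\theta=Z-y$ lies in $\mathsf K$ and*

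$$\operatorname{var}_\nu(h)\le\mathbb E|\theta|^2\le\mathbb E_\nu h=d-\mathbb E|y|^2. \tag{5.2}$$

*Moreover, $\mathbb Ee^{\langle w,\theta\rangle}\le e^{2|w|^2}$ for all $w\in\mathbb R^d$.*

We use a synchronous Langevin coupling, as used for transport bounds in [16]. The variance bound is a form of the Helffer–Sjöstrand inequality [15], derived by the method of [9].

**Proof.** First replace $h$ by $h_\delta(y)=\mathbb Eh(y+\delta Z)$. This function is even, convex and smooth. Its Hessian is bounded, and its gradient lies in $\mathsf K$. We drop the subscript until the last step.

*The coupling.* Let $(y_t)_{t\in\mathbb R}$ be the stationary solution of

$$dy_t=-\{y_t+\nabla h(y_t)\}\,dt+\sqrt2\,dB_t .$$

Its marginal law is $\nu$. Integrating $d(e^ty_t)$ gives $y_0+\theta=Z$, where

$$\theta=\int_{-\infty}^0e^t\,\nabla h(y_t)\,dt,\qquad Z=\sqrt2\int_{-\infty}^0e^t\,dB_t .$$

The vector $Z$ is standard normal. The vector $\theta$ is an average of points of $\mathsf K$, so it lies in $\mathsf K$. Set $y=y_0$.

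Let $\mathcal A=-\Delta+\langle y+\nabla h,\nabla\rangle$, acting on each coordinate of a vector-valued function. This operator is essentially self-adjoint on $C_c^\infty\subset L^2(\nu)$. Since $h$ is convex, its spectrum on mean-zero functions lies in $[1,\infty)$; see [4]. Reversibility gives

$$\mathbb E|\theta|^2=\int_0^\infty\!\!\int_0^\infty e^{-t-t'}\big\langle\nabla h,e^{-|t-t'|\mathcal A}\nabla h\big\rangle_\nu\,dt\,dt'=\big\langle\nabla h,(1+\mathcal A)^{-1}\nabla h\big\rangle_\nu. \tag{5.3}$$

*The upper bound.* The coordinate functions have mean zero, and $\nabla h=(\mathcal A-1)y$. For $\lambda\ge1$ we have $(\lambda-1)^2/(\lambda+1)\le\lambda-1$. The spectral theorem and (5.3) thus yield

$$\mathbb E|\theta|^2\le\langle y,(\mathcal A-1)y\rangle_\nu=d-\mathbb E|y|^2 .$$

*The lower bound.* For $\psi\in C_c^\infty$, Bochner's identity gives

$$\|\mathcal A\psi\|_\nu^2=\mathbb E_\nu\big\{\|\nabla^2\psi\|_{\rm HS}^2+\langle(I+\nabla^2h)\nabla\psi,\nabla\psi\rangle\big\}\ge\langle\nabla\psi,(1+\mathcal A)\nabla\psi\rangle_\nu .$$

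By the Cauchy–Schwarz inequality and (5.3),

$$\langle h,\mathcal A\psi\rangle_\nu=\langle\nabla h,\nabla\psi\rangle_\nu\le(\mathbb E|\theta|^2)^{1/2}\|\mathcal A\psi\|_\nu .$$

The functions $\mathcal A\psi$ are dense among the mean-zero functions in $L^2(\nu)$. Hence $\operatorname{var}_\nu(h)\le\mathbb E|\theta|^2$.

*Removing the smoothing.* As $\delta\to0$, $h_\delta\to h$ uniformly, so the measures converge together with all their moments. Take a subsequential limit in law of $(Z,\theta)$. Since $\mathsf K$ is compact, the limit has $\theta\in\mathsf K$ and satisfies both bounds. Integration by parts and Euler's identity $\langle y,\nabla h(y)\rangle=h(y)$ give $d-\mathbb E|y|^2=\mathbb E_\nu h$. This proves (5.2).

Finally, Anderson's inequality gives

$$\mathbb Ee^{\langle w,y\rangle}=e^{|w|^2/2}\,\frac{\mathbb Ee^{-h(Z+w)}}{\mathbb Ee^{-h(Z)}}\le e^{|w|^2/2}.$$

Therefore $\mathbb Ee^{\langle w,\theta\rangle}\le(\mathbb Ee^{2\langle w,Z\rangle}\,\mathbb Ee^{-2\langle w,y\rangle})^{1/2}\le e^{2|w|^2}$. $\square$

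### 5.2. Proof of Theorem 3.1

**Part (a).** Given Theorem 2.1, this is a localization argument of the kind in [20].

Let $\eta^*$ be the point of $r\mathcal K$ nearest to $\eta$. Put $\varsigma=|Y-\eta^*|\ge\sigma$ and $\xi=(Y-\eta^*)/\varsigma$. For $x\in L_X^2$ with sample values $x_i$, write

$$|x|_n^2=\frac1n\sum_ix_i^2,\qquad \ell(x)=\sqrt n\,\mathbb E(\xi x),\qquad \ell_n(x)=\frac1{\sqrt n}\sum_i\xi_ix_i .$$

The element $\widehat x=\sqrt n(\widehat\eta-\eta^*)/\varsigma$ belongs to $2s\mathcal K$. Given the sample, the prediction error is $\varsigma^2(1+\mathcal E/n)$, where $\mathcal E=|\widehat x|^2-2\ell(\widehat x)$. We must show that $\mathbb E\mathcal E\le CD(s)$.

Put $N=M(2s)$. Since $m$ is decreasing, $N\le3D(2s)\le6D(s)$.

Gordon's theorem [13] states the following. If $T$ is a set of unit vectors with $w=\mathbb E\sup_{x\in T}x$, then $\sqrt n\inf_T|x|_n\ge\sqrt{n-1}-w-z$ with probability at least $1-e^{-z^2/2}$. Apply it with

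$$T=\{x/\sqrt N:x\in2s\mathcal K,\ |x|^2=N\},\qquad z=\sqrt n/10 .$$

The definition of $M$ gives $w\le\sqrt N$. By (A2), $\inf_T|x|_n^2\ge1/2$ outside an event of probability at most $e^{-n/200}$. Rescaling vectors with $|x|^2>N$, we obtain on the good event

$$|x|_n^2\ge(|x|^2-N)/2\qquad\text{for all }x\in2s\mathcal K .$$

Optimality of $\eta^*$ gives $\ell(\widehat x)\le0$, and optimality of $\widehat\eta$ gives $|\widehat x|_n^2\le2\ell_n(\widehat x)$. On the good event, therefore,

$$\mathcal E\le\mathcal E-4|\widehat x|_n^2+8\ell_n(\widehat x)\le2N-|\widehat x|^2+8(\ell_n-\ell)(\widehat x). \tag{5.4}$$

Decompose $x=\beta\xi+x^\perp$ with $\beta=\mathbb E(\xi x)$. Then $|\beta|\le|x|$, and the process $x\mapsto x^\perp$ is independent of $\xi$. Let $\tau^2=n^{-1}\sum_i\xi_i^2$, and let $\xi_0$ be an independent standard normal variable. The process

$$W(x)=\frac1{\tau\sqrt n}\sum_i\xi_ix_i^\perp+\beta\xi_0$$

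has the same law as the process $x\mapsto x$, and it is independent of $\tau$. Moreover,

$$(\ell_n-\ell)(x)=\tau W(x)+\beta\zeta,\qquad \zeta=\sqrt n(\tau^2-1)-\tau\xi_0,\qquad\mathbb E\zeta^2=3 .$$

The right side of (5.4) is thus at most

$$2N+\tfrac12\sup_{x\in2s\mathcal K}\{16\tau W(x)-|x|^2\}+32\zeta^2 .$$

By (5.1), this nonnegative variable has expectation at most $38N+96$.

On the exceptional event, $|\widehat\eta-\eta^*|\le2r\omega$ gives $\mathcal E\le8ne^{2c_0n}$. Its contribution to $\mathbb E\mathcal E$ is at most $8ne^{-0.003n}$, which is bounded. Since $D(s)\ge1$, part (a) follows.

**Part (b).** Put $u=n/(2\epsilon_n)$. By (2.2), $D(u)\le F(u)\le n$, and so $m(u)\le2\epsilon_n$.

Let $\Pi$ be the metric projection of $\mathbb R^d$ onto $u\mathcal K_p$, and let $Z\sim N(0,I_d)$. Use the prior

$$\eta=\sigma x/\sqrt n,\qquad x=a\Pi(Z),\qquad a=1/3 .$$

Let $\bar x$ be the posterior mean of $x$, and put

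$$G(z)=\max_{x'\in s\mathcal K}\{2\langle z,x'\rangle-|x'|^2\}.$$

Any estimator $\widetilde x$ with values in $s\mathcal K$ satisfies

$$\mathbb E\Big\{|\widetilde x-x|^2-\min_{x'\in s\mathcal K}|x'-x|^2\Big\}=\mathbb E\big\{G(x)-2\langle\bar x,\widetilde x\rangle+|\widetilde x|^2\big\}\ge\mathbb EG(x)-\mathbb EG(\bar x). \tag{5.5}$$

*The first term.* Put $y=Z-\Pi(Z)$. The projection property gives $\langle y,\Pi(Z)\rangle=u\,h_p(y)$, so

$$2u\,\mathbb Eh_p(y)+\mathbb E|\Pi(Z)|^2=M_p(u)\le M(u). \tag{5.6}$$

Restrict the maximum defining $G$ to $s\mathcal K_p$, and use $x=aZ-ay$. This gives

$$\mathbb EG(x)\ge a^2M_p(s/a)-2as\,\mathbb Eh_p(y)\ge a^2M_p(s/a)-\frac{as}uM(u). \tag{5.7}$$

*The second term.* Let $Z'$ be an independent copy of $Z$, and put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$. For Lipschitz $f_1,f_2$, the Gaussian covariance identity reads

$$\operatorname{cov}\{f_1(Z),f_2(Z)\}=\int_0^1\mathbb E\langle\nabla f_1(Z_\rho),\nabla f_2(Z)\rangle\,d\rho .$$

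The map $\Pi$ is odd and $1$-Lipschitz. Denote its Jacobian by $J$. As in [7], for every $C^1$ function $f$ with bounded gradient,

$$\mathbb E\{xf(x)\}=a^2\,\mathbb E\{\Gamma\nabla f(x)\},\qquad \Gamma=\int_0^1J(Z_\rho)J(Z)^{\top}d\rho,\qquad\|\Gamma\|_{\rm op}\le1 .$$

Take $f(x)=\mathbb E(\chi\mid x)$, where $\chi$ is a bounded function of the sample. Then $\nabla f(x)=\mathbb E(\chi S\mid x)$, where $S=(\sigma\sqrt n)^{-1}\sum_i\varepsilon_iU_i$ is the score. Since $\chi$ is arbitrary,

$$\bar x=a^2\,\mathbb E(\Gamma S\mid\text{sample}).$$

Now let $\tau^2=(n\sigma^2)^{-1}\sum_i\varepsilon_i^2$. Given $\Gamma$ and the errors, $\Gamma S$ is centered normal with covariance at most $\tau^2I_d$. Convexity of $G$ and (5.1) yield

$$\mathbb EG(\bar x)\le\mathbb EG(a^2\tau Z)\le(a+a^2)\,\mathbb EG(aZ)\le\tfrac49\,a^2M(s/a). \tag{5.8}$$

The last step is Jensen's inequality, because the process $x'\mapsto\langle Z,x'\rangle$ has the law of $x'\mapsto\mathbb E(x'\mid U)$.

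*Conclusion.* By (5.7), (5.8) and Theorem 2.1, the limit inferior of the right side of (5.5) as $p\to\infty$ is at least

$$\frac5{81}M(3s)-\frac s{3u}M(u)\ge\frac5{81}D(s)-2s\epsilon_n .$$

The denominator in $Q_n$ is at most $\sigma^2+|\eta|^2$. By (5.6), its prior mean is at most $\sigma^2\{1+M(u)/(9n)\}\le4\sigma^2/3$. Hence

$$nQ_n\ge\tfrac34\big\{\tfrac5{81}D(s)-2s\epsilon_n\big\},$$

which implies the claim. $\square$

### 5.3. Proof of Theorem 3.2

Fix $u\ge s$, and take $\theta$ from Lemma 5.1 with $\mathsf K=u\mathcal K_p$. Use the prior

$$\eta=\sigma x/\sqrt n,\qquad x=a\theta,\qquad a=\frac s{\sqrt8\,u}.$$

It is supported on $r\mathcal K$, and (5.2) gives $\mathbb E|x|^2\ge s^2v_p(u)/8$.

Let $\bar x$ be the posterior mean, and let $L$ be the relative entropy of the posterior with respect to the prior. As in [26], the Donsker–Varadhan inequality and Lemma 5.1 give

$$\langle w,\bar x\rangle\le L+2a^2|w|^2\qquad\text{for all }w.$$

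Optimizing over $w$ yields $|\bar x|^2\le8a^2L\le L$.

The expectation $\mathbb EL$ is the mutual information between $x$ and the sample. It is at most the mean relative entropy of the sample law from its law at $x=0$, which equals $\mathbb E|x|^2/2$. The Bayes predictor, among all functions of the sample and the new curve, is $\sigma\bar x/\sqrt n$. Therefore

$$R_n\ge\frac{\sigma^2}n\big(\mathbb E|x|^2-\mathbb E|\bar x|^2\big)\ge\frac{\sigma^2}{2n}\mathbb E|x|^2\ge\frac{r^2}{16}v_p(u).$$

Let $p\to\infty$. Taking $u=s$ and using $s^2v(s)=D(s)-sD'(s)$ gives the first inequality in (3.1). The second follows by restricting the supremum in $Q_n$ to $r\mathcal K$. The third is Theorem 3.1(a). $\square$

### 5.4. Proofs of Corollary 3.3 and Proposition 3.4

**Proof of Corollary 3.3.** Since $D(u)$ is nondecreasing and $D(u)/u$ is nonincreasing, $D(s)\asymp D(\sqrt n)$. All upper bounds on $Q_n$ and $R_n$ follow from (3.1). For large $u$, Theorem 3.2 also gives

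$$v(u)\le16r^{-2}R_{n(u)},\qquad n(u)=\lfloor\sigma^2u^2/r^2\rfloor. \tag{5.9}$$

(a) We may take $\epsilon_n=O(n^{-1/2})$. Then $s\epsilon_n=O(1)$, while $D(s)\to\infty$. Apply Theorem 3.1(b).

(b) Suppose the limit superior were zero. Then (5.9) would give $-m'(u)=v(u)=o(m(u)/u)$, and hence $m(u)=u^{-o(1)}$. But (2.2) gives $m(u)\le F(u)/u=O(u^{-1/(1+\gamma)})$, a contradiction.

(c) Suppose that $D\asymp g$. For a large constant $A$ and all large $s$, we have $m(As)\le m(s)/2$. By the mean value theorem, $\sup_{u\ge s}v(u)\ge m(s)/(2As)$. Theorem 3.2 then gives $R_n\ge\sigma^2D(s)/(32An)$.

Conversely, suppose that $R_n\asymp g(\sqrt n)/n$. The upper bound in (3.1) gives $D\gtrsim g$. By (5.9),

$$D(s)=s\int_s^\infty v(u)\,du\lesssim s\int_s^\infty\frac{g(u)}{u^2}\,du\lesssim g(s).\qquad\square$$

**Proof of Proposition 3.4.** (a) Condition on the first sample. Let $e_j\in L_X^2$ be the error of the $j$th fit, and compute empirical norms and inner products on the second sample. Gaussian tail bounds and a union bound show that $|e_j|_n\asymp|e_j|$ for all $j$, with probability tending to one. They also show that

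$$\zeta:=\max_j\frac{|\langle\varepsilon,e_j\rangle_n|}{|e_j|_n}=O_p\Big(\sqrt{\frac{\log\log n}{n}}\Big).$$

The selected index $\check\jmath$ satisfies, for every $j$,

$$|e_{\check\jmath}|_n^2-2\zeta|e_{\check\jmath}|_n\le|e_j|_n^2+2\zeta|e_j|_n .$$

Hence $|e_{\check\jmath}|_n\le|e_j|_n+2\zeta$. Take $2^j=r_n$, and apply Theorem 3.1(a) and Markov's inequality.

(b) The average risk of a rule linear in the responses depends only on the second moments of the prior, as in [3]. Let $t$ be uniform on $[0,1]$, and let $\phi_j$ and $V_j$ be the eigenfunctions and standardized scores of $X$. The coefficients $f_j=r\lambda_j^{1/2}\phi_j(t)$ of $\eta=rX(t)$ are orthogonal, with $\mathbb Ef_j^2=r^2\lambda_j$.

We may assume that the risk is finite. Put $c_{ij}=\mathbb E(w_iV_j\mid X_1,\dots,X_n)$. By Bessel's inequality, the average risk is at least $\sum_j\mathbb E(\sum_ic_{ij}Y_i-f_j)^2$. Given the sample curves, the $j$th term is at least

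$$r^2\lambda_j\Big(1-\sum_ic_{ij}V_{ij}\Big)^2+\sigma^2\sum_ic_{ij}^2\ \ge\ \Big(\frac1{r^2\lambda_j}+\frac{\sum_iV_{ij}^2}{\sigma^2}\Big)^{-1}.$$

Jensen's inequality completes the proof. $\square$
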